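\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OC}{\mathrm{OC}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Over-confidence Without a Model:\\
Calibration of Convex Classifiers Under Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
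Logistic regression is known to be over-confident in high dimensions when the
inputs are Gaussian, the labels follow the logistic model, and the ratio $d/n$
of dimension to sample size is small. We prove that over-confidence requires no
assumption on the labels. For \emph{every} symmetric log-concave input
distribution, \emph{every} conditional distribution of the labels, \emph{every}
loss in a general class of smooth convex losses, and \emph{every} limiting ratio
$d/n>0$, the empirical risk minimizer is over-confident whenever it exists: its
logit-weighted calibration error is bounded below by a positive constant, so its
optimal temperature exceeds one. We give an explicit lower bound that can be
computed from the training residuals.

An assumption on the inputs is necessary. We construct inputs with four clusters
on which \emph{well-specified} logistic regression is \emph{under-confident}.
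The main ingredient of the positive result is a one-dimensional inequality that
determines the sign of the calibration error without solving the limiting
equations.
\end{abstract}

\section{Introduction}

A trained classifier usually reports more certainty than it has. The standard
repair is to divide its logits by a temperature fitted on held-out data
\citep{guo}, and across many data sets this temperature comes out larger than
one. Statisticians have long shrunk the coefficients of logistic regression for
the same reason \citep{copas,vhlc}. The direction of the correction is
remarkably stable, even though the fitted models are rarely correct.

\citet{bai} showed that the effect is already present in linear classifiers with
many more samples than parameters. They proved that logistic regression is
over-confident if the inputs are Gaussian, the labels come from the model, and
$d/n$ tends to a sufficiently small constant. They also found an activation that
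is under-confident on a narrow range of confidence levels. On the basis of
experiments on CIFAR10, they suggested that the over-confidence of logistic
regression survives both wrong models and general inputs.

There is a good reason to doubt this. A wrong model is miscalibrated even with
infinite data, with errors of both signs. The labels may depend on all $d$
coordinates in any way, so there is no fixed system of equations to solve. One
might expect that labels can be designed to move the optimal temperature in
either direction.

This paper shows that they cannot, as long as the inputs are symmetric and
log-concave. It also shows that the inputs can reverse the direction, even when
the model is correct. Our results are as follows.
\begin{itemize}
\item \emph{Over-confidence holds for all labels}
(Section~\ref{sec:main}). With symmetric log-concave inputs, convex empirical
risk minimization (ERM) has optimal temperature above one, for any label
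distribution and any limiting $d/n$ at which a solution exists. This covers all
the activations of \citet{bai}, including their locally under-confident one.
\item \emph{The size of the effect is $\Theta(d/n)$} at small $d/n$, provided
only that the error rate of the best linear classifier stays away from zero. At
every $d/n$, the over-confidence of logistic regression is asymptotically at
least $0.16\,d/n$ times its training Brier score.
\item \emph{A correct model does not imply over-confidence}
(Section~\ref{sec:under}). Well-specified logistic regression can be
under-confident when one input coordinate takes four values and the others are
independent standard Gaussians.
\item Our main tool is an inequality for the proximal map of a convex loss under
Gaussian noise (Section~\ref{sec:overview}). It uses one shape property of the
margin distribution, and no choice of labels can destroy that property.
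\end{itemize}

\subsection{Related work}

\paragraph{Calibration of linear classifiers}
The shrinkage factors of \citet{copas} and \citet{vhlc} for logistic regression
rest on large-sample approximations under a correct model. In the proportional
regime, \citet{clarte1,clarte2} compute limiting calibration curves for Gaussian
inputs and single-index labels, allowing a misspecified link. \citet{lisur}
construct optimal recalibrations for Gaussian single-index data, and
\citet{berta} study Gaussian mixtures. \citet{chen} quantify the radial bias of
the well-specified logistic estimator at small $d/n$. These works fix a model
for the labels. We know of no earlier result that determines the sign of the
calibration error for arbitrary labels, even with Gaussian inputs.

\paragraph{Calibration without a model}
\citet{blasiok} characterize when minimizing a population loss gives a
calibrated predictor. \citet{carrell} find empirically that networks are
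calibrated on their training sets and lose calibration on test data. In our
setting the training analogue of the over-confidence measure is exactly zero,
and we determine the direction in which the test value departs from it.

\paragraph{High-dimensional asymptotics of ERM}
Exact limits for Gaussian inputs are due to \citet{toh}, \citet{surcandes} and
many others. For non-Gaussian inputs, the test score behaves as a fixed
projection of the input plus independent Gaussian noise. This was shown by
\citet{mailiao} for ridge-regularized ERM on linear factor mixtures, derived
under additional hypotheses for concentrated data by \citet{yaakoubi}, and
developed for general convex regularizers by \citet{zhang}. We use the same
description and do not claim its form as new. We need it with no regularizer and
no condition on the labels, so we prove a suitable version by the leave-one-out
method of \citet{elkaroui}.

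\section{Preliminaries}

We observe i.i.d.\ copies $(x_i,y_i)_{i\le n}$ of a pair
$(X,Y)\in\R^d\times\{-1,1\}$, whose law may depend on $n$. We write $|\cdot|$
for the Euclidean norm, $\|\cdot\|$ for the operator norm, $u_\pm=\max(\pm u,0)$,
and $\varphi,\Phi$ for the standard normal density and distribution function.

\subsection{Calibration}

Let $\sigma:\R\to(0,1)$ be a strictly increasing activation with
$\sigma(u)+\sigma(-u)=1$, and let $f_w(x)=\sigma(w^\top x)$. Following
\citet{bai}, the calibration error at level $p$ is
\[
\Delta_p(w)=p-\P\big(Y=1\mid f_w(X)=p\big).
\]
The classifier is over-confident at level $p$ if $\Delta_p(w)$ has the sign of
the logit $\sigma^{-1}(p)$. We measure its overall over-confidence by averaging
their product over $p=f_w(X)$:
\begin{equation}\label{eq:oc}
\OC(w)=\E\big[\sigma^{-1}(p)\,\Delta_p(w)\big]
=\E\big[(f_w(X)-\mathbf 1\{Y=1\})\,w^\top X\big].
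\end{equation}
We call $w$ \emph{over-confident} if $\OC(w)>0$ and \emph{under-confident} if
$\OC(w)<0$. For the logistic activation, $\OC(w)$ is the test cross-entropy
minus the mean entropy of the predictions, that is, the actual loss minus the
loss the model expects.

\paragraph{Temperature}
The loss matched to $\sigma$ has derivative $\ell'(u)=-\sigma(-u)$. With
$R(w)=\E\,\ell(Yw^\top X)$, definition~\eqref{eq:oc} becomes
\begin{equation}\label{eq:oc2}
\OC(w)=\E\big[Yw^\top X\,\ell'(Yw^\top X)\big]
=\frac{d}{dt}R(tw)\Big|_{t=1}.
\end{equation}
Since $R$ is convex, $\OC(w)>0$ means that the best temperature $1/t$ lies in
$(1,\infty]$. For losses that do not come from an activation we take
\eqref{eq:oc2} as the definition.

\subsection{Model and data distribution}

We study the solution $\hat w$, if there is one, of
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\ \hat R_n(w)=\frac1n\sum_{i=1}^n\ell(y_iw^\top x_i).
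\end{equation}

\begin{assumption}[Loss]\label{as:loss}
$\ell$ is three times continuously differentiable, $\ell',\ell'',\ell'''$ are
bounded, $\ell''>0$, and $\ell'(u)\to0$ as $u\to\infty$.
\end{assumption}

We write $h=-\ell'$, a positive and strictly decreasing function. The assumption
holds for the logistic loss. It also holds for every loss $\rho$ allowed by
\citet{bai}, with $\ell(u)=\rho(-u)$.

\begin{assumption}[Inputs]\label{as:input}
$X$ has a log-concave density, and $X$ and $-X$ have the same law.
\end{assumption}

Examples are centered Gaussians with any nonsingular covariance and uniform
distributions on symmetric convex bodies. We assume nothing about the law of $Y$
given $X$.

\section{Convex ERM is over-confident for all labels}\label{sec:main}

\begin{theorem}[Over-confidence under arbitrary labels]\label{thm:main}
Let $\ell$ satisfy Assumption~\ref{as:loss} and let $\kappa\in(0,1)$. There is
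a constant $c=c(\ell,\kappa)>0$ with the following property. Take any sequence
of laws of $(X,Y)$ satisfying Assumption~\ref{as:input}, with $n\to\infty$ and
$d/n\to\kappa$. For every $\eps>0$, with probability tending to one, either
\eqref{eq:erm} has no solution, or $\OC(\hat w)\ge c$ and
\begin{equation}\label{eq:main}
\OC(\hat w)\ \ge\ \frac{1}{25\,\|\ell''\|_\infty}\cdot\frac dn\cdot
\frac1n\sum_{i=1}^n\ell'(y_i\hat w^\top x_i)^2-\eps .
\end{equation}
\end{theorem}

\paragraph{The labels play no role in the sign}
The sequence of laws is arbitrary, so the convergence is uniform over all of
them. The labels may be deterministic, generated by a deep network, or designed
with knowledge of $\ell$ and $n$. The restriction $\kappa<1$ costs nothing,
since for $\kappa>1/2$ the sample is separable with probability tending to one
\citep{wagner} and \eqref{eq:erm} has no solution.

\paragraph{An observable bound}
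The right side of~\eqref{eq:main} depends only on the training data. For
logistic regression the bound reads
\[
\OC(\hat w)\ \ge\ 0.16\,\frac dn\cdot\frac1n\sum_{i=1}^n
\big(f_{\hat w}(x_i)-\mathbf 1\{y_i=1\}\big)^2-\eps .
\]

\paragraph{Comparison with level-wise over-confidence}
In their setting, \citet{bai} prove that logistic regression is over-confident
at each level $p$. No such statement can hold in our generality, as their
example of local under-confidence shows. Theorem~\ref{thm:main} says that the
over-confident levels always outweigh the under-confident ones
in~\eqref{eq:oc}.

Their rate $\Theta(d/n)$ also holds without a model.

\begin{corollary}[Order of the over-confidence]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose that
$\P(Yw^\top X<0)\ge\nu>0$ for all $w\ne0$ and all $n$. There are
$\kappa_0,c,C>0$, depending only on $(\ell,\nu)$, such that if
$\kappa\le\kappa_0$, then with probability tending to one $\hat w$ exists and
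$c\kappa\le\OC(\hat w)\le C\kappa$.
\end{corollary}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

\paragraph{Reduction to bounded solutions}
If some linear classifier is almost perfect, then the sample is separable and
there is no solution. Otherwise every classifier of large norm is
over-confident, because it makes confident mistakes. This leaves the case in
which $\hat w$ is bounded.

\paragraph{Reduction to one dimension}
The test margin $Y\hat w^\top X$ is then approximately $V+sZ$. Here $V$ is the
margin of a deterministic classifier and $Z$ is an independent standard normal
variable. Stationarity of $\hat w$ gives two scalar equations.

\paragraph{The sign}
The law of $V$ is unknown, but $|V|$ does not involve the label and inherits a
decreasing density from $X$. We show that this fact and the two equations force
$\OC>0$. Section~\ref{sec:overview} describes this step, and the full proof is
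in Appendices~\ref{app:scalar}--\ref{app:main}.

\section{A correct model does not imply over-confidence}\label{sec:under}

Since the labels can be arbitrary, one may ask whether the inputs can be too, at
least when the model is correct. The answer is no.

\begin{theorem}[Well-specified logistic regression can be under-confident]
\label{thm:under}
There are arbitrarily small $\kappa>0$, each with a symmetric random variable
$T$ taking four values, for which the following holds. Let $X=(T,G)$ with
$G\sim N(0,I_{d-1})$ independent of $T$, and let
$\P(Y=1\mid X)=1/(1+e^{-T})$. As $n\to\infty$ and $d/n\to\kappa$, the logistic
regression estimator $\hat w$ exists with probability tending to one, and
$\OC(\hat w)$ converges in probability to a strictly negative constant.
\end{theorem}

\paragraph{Interpretation}
These inputs are symmetric and have independent sub-Gaussian coordinates, so
those conditions cannot replace log-concavity. The variable $T$ takes the values
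$\pm a$ and $\pm L$ with $1\ll a\ll L$, and there is no mass near the decision
boundary. Rare errors in the far clusters hold the coefficient of $T$ near its
true value. In the near clusters, estimation noise of size $s$ multiplies the
average \emph{predicted} error probability by about $e^{s^2/2}$, while the
actual error probability hardly changes. The model therefore expects more errors
than it makes. The proof is in Appendix~\ref{app:under}.

\section{Overview of analysis}\label{sec:overview}

\subsection{Two equations and a shape constraint}

For $\lambda\ge0$, let $g_\lambda(u)$ be the unique solution of
\[
g_\lambda(u)=h\big(u+\lambda g_\lambda(u)\big).
\]
Thus $u+\lambda g_\lambda(u)$ is the proximal map of $\lambda\ell$. It turns the
leave-one-out margin of a sample into its training margin.

We call a random variable $V$ \emph{star-shaped} if $t\mapsto\P(V\le t)/t$ is
nonincreasing on $(0,\infty)$. Under Assumption~\ref{as:input}, every margin
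$Yw^\top X$ is star-shaped (Lemma~\ref{lem:star}).
Proposition~\ref{prop:limit} shows that, along subsequences, the test margin of
a bounded solution converges to $U=V+sZ$, where $V$ is star-shaped,
$Z\sim N(0,1)$ is independent of $V$, and for some $\lambda>0$
\begin{align}
\E\big[V g_\lambda(U)\big]&=0,\label{eq:signal}\\
\E\big[g_\lambda(U)\,(\lambda g_\lambda(U)+sZ)\big]&=0.\label{eq:noise}
\end{align}
These equations give $\E[Ug_\lambda(U)]=-\lambda\E g_\lambda(U)^2$, so the
limiting over-confidence is
\begin{equation}\label{eq:split}
-\E[Uh(U)]=\lambda\,\E g_\lambda(U)^2-\E\big[U\,(h(U)-g_\lambda(U))\big].
\end{equation}

\subsection{An inequality that fixes the sign}

Since $h\ge g_\lambda$, every correctly classified point pushes the last term
of~\eqref{eq:split} toward under-confidence. The next theorem says that this
term never wins.

\begin{theorem}[Proximal inequality]\label{thm:scalar}
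Let $\ell$ satisfy Assumption~\ref{as:loss}, let $V$ be integrable and
star-shaped, and let $U=V+sZ$ with $s\ge0$ and $Z\sim N(0,1)$ independent of
$V$. If $\lambda>0$ satisfies~\eqref{eq:noise}, then
\[
\E\big[U\,(h(U)-g_\lambda(U))\big]\le\tfrac{24}{25}\,\lambda\,\E g_\lambda(U)^2 .
\]
\end{theorem}

The proof rescales to $s=\lambda=1$ and slices $h$ into level sets. For each
point $(b,r)$ on the graph of $h$, it then suffices to show
\[
\E[U;\ b-r<U<b]\le 1.92\,r\,\P(U\le b-r).
\]
This can fail when $b$ and $r$ are both large. However, \eqref{eq:noise} keeps
the graph of $h$ out of that region: large proximal steps at large margins would
create more noise than is present. Both steps are proved by comparing the law of
$V$ with Lebesgue measure on $(0,\infty)$.

\section{Conclusion}

For symmetric log-concave inputs, unregularized convex classifiers in high
dimensions are over-confident whatever the labels are. For clustered inputs, a
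correct model can be under-confident. This settles, for binary linear
classifiers and the measure~\eqref{eq:oc}, the two extensions suggested by the
experiments of \citet{bai}: the first holds and the second fails. We have not
treated intercepts or several classes, and we have not optimized the constant
$1/25$.

\begin{thebibliography}{99}\small

\bibitem[Adamczak et~al.(2010)]{alpt}
R.~Adamczak, A.~Litvak, A.~Pajor, and N.~Tomczak-Jaegermann.
Quantitative estimates of the convergence of the empirical covariance matrix in
log-concave ensembles. \emph{J. Amer. Math. Soc.}, 23, 2010.

\bibitem[Bai et~al.(2021)]{bai}
Y.~Bai, S.~Mei, H.~Wang, and C.~Xiong. Don't just blame over-parametrization for
over-confidence: Theoretical analysis of calibration in binary classification.
\emph{ICML}, 2021.

\bibitem[Berta et~al.(2025)]{berta}
E.~Berta, D.~Holzm\"uller, M.~I. Jordan, and F.~Bach. Rethinking early stopping:
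Refine, then calibrate. arXiv:2501.19195, 2025.

\bibitem[B{\l}asiok et~al.(2023)]{blasiok}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper
loss yield calibration? arXiv:2305.18764, 2023.

\bibitem[Carrell et~al.(2022)]{carrell}
A.~M. Carrell, N.~Mallinar, J.~Lucas, and P.~Nakkiran. The calibration
generalization gap. arXiv:2210.01964, 2022.

\bibitem[Chen and Mazumdar(2026)]{chen}
J.~Chen and A.~Mazumdar. Minimax optimal estimator and improved error rate for
the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

\bibitem[Clart\'e et~al.(2023a)]{clarte1}
L.~Clart\'e, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Theoretical
characterization of uncertainty in high-dimensional linear classification.
\emph{Mach. Learn.: Sci. Technol.}, 4, 2023.

\bibitem[Clart\'e et~al.(2023b)]{clarte2}
L.~Clart\'e, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Expectation
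consistency for calibration of neural networks. arXiv:2303.02644, 2023.

\bibitem[Copas(1983)]{copas}
J.~B. Copas. Regression, prediction and shrinkage.
\emph{J. Roy. Statist. Soc. B}, 45, 1983.

\bibitem[El~Karoui(2013)]{elkaroui}
N.~El~Karoui. Asymptotic behavior of unregularized and ridge-regularized
high-dimensional robust regression estimators: rigorous results.
arXiv:1311.2445, 2013.

\bibitem[Guo et~al.(2017)]{guo}
C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger. On calibration of modern neural
networks. \emph{ICML}, 2017.

\bibitem[Hall and Heyde(1980)]{hall}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem[Klartag(2023)]{klartag}
B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, 2023.

\bibitem[Klartag and Lehec(2025)]{kl}
B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem
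using Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.

\bibitem[Li and Sur(2025)]{lisur}
Y.~Li and P.~Sur. Optimal and provable calibration in high-dimensional binary
classification: Angular calibration and Platt scaling. arXiv:2502.15131, 2025.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures Algorithms}, 30, 2007.

\bibitem[Mai and Liao(2024)]{mailiao}
X.~Mai and Z.~Liao. The breakdown of Gaussian universality in classification of
high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.

\bibitem[P\'olya(1949)]{polya}
G.~P\'olya. Remarks on computing the probability integral in one and two
dimensions. \emph{Proc. First Berkeley Symposium}, 1949.

\bibitem[Rudelson and Vershynin(2008)]{rv}
M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility
of random matrices. \emph{Adv. Math.}, 218, 2008.

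\bibitem[Sur and Cand\`es(2019)]{surcandes}
P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for
high-dimensional logistic regression. \emph{PNAS}, 116, 2019.

\bibitem[Thrampoulidis et~al.(2015)]{toh}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: A
precise analysis of the estimation error. \emph{COLT}, 2015.

\bibitem[van Houwelingen and le~Cessie(1990)]{vhlc}
J.~C. van Houwelingen and S.~le~Cessie. Predictive value of statistical models.
\emph{Statistics in Medicine}, 9, 1990.

\bibitem[Wagner and Welzl(2001)]{wagner}
U.~Wagner and E.~Welzl. A continuous analogue of the upper bound theorem.
\emph{Discrete Comput. Geom.}, 26, 2001.

\bibitem[Yaakoubi et~al.(2026)]{yaakoubi}
C.~Yaakoubi, C.~Louart, M.~Tiomoko, and Z.~Liao. Characterization of Gaussian
universality breakdown in high-dimensional empirical risk minimization.
arXiv:2604.03146, 2026.

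\bibitem[Zhang et~al.(2026)]{zhang}
T.~Zhang, C.~Louart, M.~Tiomoko, and Z.~Liao. An asymptotic one-sample surrogate
for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

\end{thebibliography}

\appendix

\section{Technical tools}\label{app:tools}

\subsection{Log-concave vectors}

The fitted scores and $\OC(\hat w)$ are unchanged by an invertible linear map of
the inputs. Under Assumption~\ref{as:input} we therefore take
$\E XX^\top=I_d$. Let $\Xm$ be the matrix with rows $x_i^\top$. The following
hold with absolute constants.
\begin{itemize}
\item[(L1)] For a unit vector $a$, the variable $a^\top X$ has density at most
$1$, and $\P(|a^\top X|>t)\le e^{1-t}$ \citep{lv}.
\item[(L2)] If $d\le n\le e^{\sqrt d}$, then
$\P(\|\Xm\|>C_0\sqrt n)\le Ce^{-c\sqrt d}$ \citep{alpt}.
\item[(L3)] $X$ satisfies a Poincar\'e inequality with constant $C\log d$
\citep{klartag}. Hence $\Var(X^\top AX)\le C\|A\|_F^2\log d$ for symmetric $A$.
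\item[(L4)] The density of $X$ is at most $C^d$. This is the log-concave form of
the slicing theorem \citep{kl}.
\end{itemize}
We write $z=YX$ and $z_i=y_ix_i$. Since $|a^\top z|=|a^\top X|$ and
$zz^\top=XX^\top$, all bounds on absolute values of projections, on quadratic
forms and on singular values apply to the $z_i$ too.

\begin{lemma}\label{lem:star}
Under Assumption~\ref{as:input}, $w^\top z$ is star-shaped for every fixed $w$.
The property is preserved by weak limits and by subtracting a nonnegative
constant.
\end{lemma}

\begin{proof}
The case $w=0$ is clear. Otherwise $G(t)=\P(|w^\top X|\le t)$ is concave on
$[0,\infty)$, because $w^\top X$ has an even log-concave density. For
$0<t<t'$,
\[
\P(t<w^\top z\le t')\le G(t')-G(t)\le(t'/t-1)\,G(t)\le(t'/t-1)\,\P(w^\top z\le t).
\]
This is the first claim. It passes to a weak limit at continuity points, and
then everywhere by right continuity. Finally, for $b\ge0$, the ratio
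$\P(V\le t+b)/t$ is the product of the nonincreasing functions
$\P(V\le t+b)/(t+b)$ and $(t+b)/t$.
\end{proof}

\subsection{Gaussian integrals}

Let $I_0=\Phi$ and $I_k(x)=\int_{-\infty}^xI_{k-1}$. Then
\[
I_1(x)=x\Phi(x)+\varphi(x)=\int v_+\,\varphi(x-v)\,dv,
\qquad kI_k=xI_{k-1}+I_{k-2}\quad(k\ge2).
\]
Each $I_k$ is log-concave, so $I_k/I_{k-1}$ is increasing. Evaluating at $0$
gives $I_2\le I_1\le\Phi$ on $(-\infty,0]$. Put $\eta=\Phi/I_1=(\log I_1)'$.
The function $I_1/\varphi$ is a Laplace transform, hence log-convex, and so
\begin{equation}\label{eq:eta}
-1\le\eta'\le0 .
\end{equation}
The inequality $4\Phi(x)(1-\Phi(x))\ge e^{-2x^2/\pi}$ of \citet{polya} gives
\begin{equation}\label{eq:polya}
\int_\R\frac{\varphi^2}{4\Phi}=\int_\R\frac{\varphi^2}{8\Phi(1-\Phi)}
\le\frac1{4\sqrt{\pi-2}}<0.234 .
\end{equation}

\subsection{Gaussian min-max theorem}

\begin{lemma}[\citealp{toh}]\label{lem:cgmt}
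Let $\mathbf G\in\R^{n\times k}$, $\mathbf Z\in\R^n$ and $\zeta\in\R^k$ have
independent standard normal entries. Let $S\subset\R^k$ and $S'\subset\R^n$ be
compact, let $\psi$ be continuous, and set
\begin{align*}
\mathsf P&=\min_{v\in S}\max_{q\in S'}\ \{\psi(v,q)-q^\top\mathbf Gv\},\\
\mathsf A&=\min_{v\in S}\max_{q\in S'}\
\{\psi(v,q)-|v|\,q^\top\mathbf Z-|q|\,\zeta^\top v\}.
\end{align*}
Then $\P(\mathsf P<t)\le2\P(\mathsf A\le t)$ for all $t$. If $S,S'$ are convex
and $\psi$ is convex-concave, then also
$\P(\mathsf P>t)\le2\P(\mathsf A\ge t)$.
\end{lemma}

\section{Proof of the proximal inequality}\label{app:scalar}

We prove Theorem~\ref{thm:scalar}. Since $g_\lambda>0$,
equation~\eqref{eq:noise} forces $s>0$. Replacing $V$ by $V/s$ and $h(u)$ by
$\lambda h(su)/s$, we may assume $s=\lambda=1$. Write $g=g_1$, and let
\[
F(x)=\E\,\Phi(x-V),\qquad f(x)=\E\,\varphi(x-V)
\]
be the distribution function and density of $U$.

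For $0<r<\|h\|_\infty$, put $b(r)=h^{-1}(r)$ and $c(r)=b(r)-r$. Then
$c(r)=g^{-1}(r)$ and $c'(r)\le-1$. We have
$g(u)=\int\mathbf 1\{u<c(r)\}\,dr$ and
$g(u)^2=\int2r\,\mathbf 1\{u<c(r)\}\,dr$, and likewise for $h$ with $b(r)$.
Also $\E[Z;\,U<x]=-f(x)$. Hence \eqref{eq:noise} says that
\begin{equation}\label{eq:N}
\int N(r)\,dr=0,\qquad N(r):=2rF(c(r))-f(c(r)),
\end{equation}
and
\[
\E[U(h(U)-g(U))]=\int\!\!\int_{c(r)}^{b(r)}xf(x)\,dx\,dr,
\qquad \E g(U)^2=\int2rF(c(r))\,dr .
\]
As $1.92=2\cdot\frac{24}{25}$ and $h$ is decreasing, the theorem follows from
the next two lemmas.

\begin{lemma}[The noise equation bounds the loss]\label{lem:exclude}
Equation~\eqref{eq:N} implies $h(0.83)<2.1$ and $h(1.1)<1.5$.
\end{lemma}

\begin{lemma}[One level set]\label{lem:slice}
Let $b\in\R$, $r>0$ and $c=b-r$. Suppose that \textup{(i)} $r\le1.5$, or
\textup{(ii)} $b\le0.83$, or \textup{(iii)} $b\le1.1$ and $r\le2.1$. Then
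$\int_c^bxf(x)\,dx\le1.92\,rF(c)$.
\end{lemma}

Both rest on a comparison with Lebesgue measure on $(0,\infty)$, whose smoothed
distribution function is $I_1$.

\begin{lemma}\label{lem:compare}
The ratio $\omega=F/I_1$ is nonincreasing. In particular,
$f\le\omega\Phi=\eta F$.
\end{lemma}

\begin{proof}
Fix $x_0$ and let $q(v)=\P(V\le v)-\omega(x_0)v_+$. Since $V$ is star-shaped,
there is $v_0$ such that $q\ge0$ on $(-\infty,v_0)$ and $q\le0$ on
$(v_0,\infty)$. Therefore
\[
e^{x^2/2-xv_0}\big(F(x)-\omega(x_0)I_1(x)\big)
=\int q(v)\,e^{x(v-v_0)}\varphi(v)\,dv
\]
is nonincreasing in $x$. It vanishes at $x_0$, so $\omega(x)\le\omega(x_0)$ for
$x>x_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exclude}}

Take $(b,r_1,r_0,y)$ from either row of Table~\ref{tab}, and suppose that
$h(b)\ge r_1$. Choose $t\ge0$ with $h(b+t)=r_1$. Replacing $(V,h)$ by
$(V-t,\,h(\cdot+t))$ preserves \eqref{eq:noise} and, by Lemma~\ref{lem:star},
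the shape condition. So we may assume $h(b)=r_1$. Put $c_0=b-r_0$, $c_1=b-r_1$
and $\omega_0=\omega(c_0)>0$. Then $c(r)\ge b-r$ for $r\le r_1$, and
$c(r)\le c_1$ for $r\ge r_1$. We bound $\int N$ from below on three ranges.

\paragraph{The range $r<r_0$}
Here $\omega(c(r))\le\omega_0$. By Lemma~\ref{lem:compare},
\[
N(r)\ge\omega(c(r))\int_{-\infty}^{c(r)}(2r\Phi-\varphi)
\ge-\omega_0\int_\R(\varphi-2r\Phi)_+ .
\]
Since $\int_0^\infty(\varphi-2r\Phi)_+\,dr=\varphi^2/(4\Phi)$, this range
contributes at least $-0.234\,\omega_0$ by~\eqref{eq:polya}.

\paragraph{The range $r_0\le r\le r_1$}
The table shows that $\eta(c_0)\le2r_0$. By~\eqref{eq:eta}, it follows that
$\eta(b-r)\le2r$ on this range. Since $F$ increases while $\eta$ and $\omega$
decrease,
\[
N(r)\ge F(c(r))\,[2r-\eta(c(r))]\ge F(b-r)\,[2r-\eta(b-r)]
\ge\omega_0\,[2rI_1(b-r)-\Phi(b-r)] .
\]
So this range contributes at least $\omega_0[\Lambda(c_0)-\Lambda(c_1)]$, where
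\[
\Lambda(x)=2(b-x)I_2(x)+2I_3(x)-I_1(x),\qquad
\Lambda'(x)=2(b-x)I_1(x)-\Phi(x).
\]

\paragraph{The range $r>r_1$}
The function $\varphi/\Phi$ is decreasing, and $\varphi(y)/\Phi(y)\le2r_1$ by
the table. Thus $2r\Phi-\varphi\ge0$ on $[y,\infty)$, and
\[
N(r)\ge-\E\big[\varphi(c(r)-V)\,\mathbf 1\{c(r)-V<y\}\big].
\]
Because $c'\le-1$, this range contributes at least
$-\E\,\Phi(\min\{c_1-V,y\})$. Log-concavity of $\Phi$ gives, for all $x$,
\[
\frac{\Phi(\min\{x,y\})}{\Phi(x+c_0-c_1)}\le\frac{\Phi(y)}{\Phi(y+c_0-c_1)} .
\]
Take $x=c_1-V$ and use $F(c_0)=\omega_0I_1(c_0)$. The contribution is then at
least $-\omega_0\theta$, where
$\theta=I_1(c_0)\Phi(y)/\Phi(y+c_0-c_1)$.

\begin{table}[h]
\centering
\begin{tabular}{cccc|ccccc}
\toprule
$b$&$r_1$&$r_0$&$y$&$\eta(c_0)$&$\varphi(y)/\Phi(y)$&$\Lambda(c_0)$&$\Lambda(c_1)$&$\theta$\\
\midrule
$0.83$&$2.1$&$0.58$&$-3.90$&$1.116$&$4.13$&$0.3073$&$0.0516$&$0.0030$\\
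$1.10$&$1.5$&$0.50$&$-2.65$&$0.944$&$2.96$&$0.5746$&$0.2681$&$0.0625$\\
\bottomrule
\end{tabular}
\caption{The first four columns are exact. The others are rounded values of
explicit expressions in $\varphi$ and $\Phi$, and can be checked with a normal
table.}
\label{tab}
\end{table}

Adding the three bounds, in both rows
\[
\int N(r)\,dr\ge\omega_0\,[\Lambda(c_0)-\Lambda(c_1)-0.234-\theta]
>0.009\,\omega_0 .
\]
This contradicts~\eqref{eq:N}. \qed

\subsection{Proof of Lemma~\ref{lem:slice}}

The claim is clear if $b\le0$, so let $b>0$. Integration by parts gives
\[
\int_c^bxf(x)\,dx-1.92\,rF(c)=bF(b)-\int_c^bF-(b+0.92\,r)F(c).
\]
We have $F\ge\omega(b)I_1$ on $[c,b]$, with equality at $b$. So the right side
is at most $\omega(b)\Gamma(b,r)$, where
\[
\Gamma(b,r)=K(b)-K(c)-1.92\,rI_1(c),\qquad
K(x)=\int_{-\infty}^xt\,\Phi(t)\,dt=xI_1(x)-I_2(x).
\]
It remains to show that $\Gamma\le0$.

\paragraph{Case (i)}
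We use $K(b)-K(c)\le(b^2-c_+^2)/2$. If $c\ge0$, this is at most $r(c+0.75)$.
The tangent to the convex function $I_1$ at $0.1$ gives
$I_1(c)\ge0.539c+0.396$, so $1.92\,I_1(c)\ge c+0.75$.

If $c<0$, then $c>-1.5$ and $b^2/(2r)\le(1.5+c)^2/3$. It therefore suffices to
show $1.5+c\le2.4\sqrt{I_1(c)}$. The function $2I_1\varphi-\Phi^2$ vanishes at
$-\infty$ and has derivative $2I_1\varphi'\ge0$ on $(-\infty,0]$. Hence
$\sqrt{I_1}$ is convex there. Its tangent at $0$ gives
$\sqrt{I_1(c)}\ge0.63+0.4c$, which is enough.

\paragraph{Case (ii)}
We may assume $r>1.5$, so $-r<c<0$. Then $K(b)\le K(0.83)<-0.006$, and
\[
-K(c)=|c|I_1(c)+I_2(c)\le(r+1)I_1(c)\le1.92\,rI_1(c).
\]

\paragraph{Case (iii)}
We may assume $0.83\le b\le1.1$ and $1.5\le r\le2.1$. Then $c<0$ and
\[
\partial_r\Gamma=(b+0.92\,r)\Phi(c)-1.92\,I_1(c)>0 .
\]
So it suffices to treat $r=2.1$, where $c\le-1$. The function
$K''=\Phi+x\varphi$ is nonpositive on $(-\infty,-1]$ by Mills' inequality. It
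increases on $[0,\sqrt2]$, and $K''(0.83)>1$. Hence
\[
\partial_b^2\Gamma(b,2.1)=K''(b)-K''(c)-4.032\,\varphi(c)>1-4.032\,\varphi(1)>0 .
\]
By convexity, only the endpoints need checking. The endpoint $b=0.83$ is in
case~(ii). At $b=1.1$,
\[
K(1.1)-K(-1)<0.332<0.335<4.032\,I_1(-1). \qquad\qed
\]

\section{Convex ERM in the high-dimensional limit}\label{app:limit}

Throughout this section, Assumptions~\ref{as:loss} and~\ref{as:input} hold,
$\E XX^\top=I_d$, and $d/n\to\kappa\in(0,1)$. Fix $B\ge1$, and let
$\mathcal A_n$ be the event that $\hat w$ exists and $|\hat w|\le B$.

\begin{proposition}\label{prop:limit}
Every subsequence has a further subsequence along which the following holds.
There are a star-shaped $V$, a number $s\ge0$ and random variables
$\lambda_n\in[0,C\kappa]$ such that $U=V+sZ$ has $\E U^2\le C$ and, on
$\mathcal A_n$ and up to errors $o_P(1)$:
\begin{enumerate}
\item[(a)] \eqref{eq:signal} and \eqref{eq:noise} hold at $\lambda=\lambda_n$,
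and $\lambda_n\ge\kappa/\|\ell''\|_\infty$;
\item[(b)] $\OC(\hat w)=-\E[Uh(U)]$ and
$\frac1n\sum_ih(\hat w^\top z_i)^2=\E g_{\lambda_n}(U)^2$.
\end{enumerate}
Here expectations are over the independent pair $(V,Z)$ only. The constant $C$
depends only on $\ell$, $B$ and a lower bound for $1-\kappa$.
\end{proposition}

\subsection{A confined estimator}

Let $\Pi(w)=(|w|-B)_+^3$ and $\mathcal L=\hat R_n+\Pi$. Let $\mathcal L_i$ be
$\mathcal L$ without the $i$th summand, and $\mathcal L_{12}$ be $\mathcal L$
without the first two. For large $n$ these functions are almost surely strictly
convex. Call their minimizers $\tilde w$, $w_i$ and $w_{12}$. On $\mathcal A_n$
we have $\tilde w=\hat w$.

Comparing with $w=0$ shows that each minimizer has norm at most
$C(1+\|\Xm\|/\sqrt n)$. By (L1) and (L2), all moments of these norms are
bounded. Put $H=\nabla^2\mathcal L(\tilde w)$ and
$H_i=\nabla^2\mathcal L_i(w_i)$.

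\begin{lemma}\label{lem:good}
There is $\gamma>0$, depending only on $\ell$, $B$ and a lower bound for
$1-\kappa$, and an event $\cE$ with $\P(\cE^c)=O(n^{-k})$ for every $k$, on
which:
\begin{enumerate}
\item[(1)] $\|\Xm\|\le C_0\sqrt n$;
\item[(2)] $\mathcal L$, $\mathcal L_{12}$ and all $\mathcal L_i$ are
$\gamma$-strongly convex on $\R^d$;
\item[(3)] $|z_j^\top H_i^{-1}z_i|\le C\sqrt n\log^2n$ for all $j\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is (L2). Fix $0<\eps\le(1-\kappa)/4$ and let
$m=\lceil(1-2\eps)n\rceil$, so that $m\ge d+\eps n$ for large $n$. For a set $S$
of $m$ rows and a unit vector $a$, (L1) and the volume of the Euclidean ball
give $\P(|\Xm_Sa|\le2t\sqrt n)\le(Ct)^m$. Take a union bound over $S$ and over a
$(t/C_0)$-net of the sphere. The total is at most $C^nt^{\eps n}\le e^{-n}$ for
small $t=t(\eps)$. Outside this event, (1) implies
$\Xm_S^\top\Xm_S\succeq t^2nI$ for all such $S$.

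If $|w|\le B+1$, then by (1) all but $\eps n$ indices satisfy
$|w^\top z_j|\le C_0(B+1)/\sqrt\eps$. On this range $\ell''$ is bounded below,
so the Hessians at $w$ are bounded below. If $|w|\ge B+1$, then
$\nabla^2\Pi(w)\succeq3I/(B+1)$. This proves (2).

Finally, $H_i^{-1}z_j$ is independent of $z_i$. By (L1),
$|z_j^\top H_i^{-1}z_i|\le|H_i^{-1}z_j|\log^2n$ except with probability
$e^{1-\log^2n}$. Together with (1) and (2), this gives (3).
\end{proof}

\subsection{Leaving one sample out}

Write $\Delta_i=\tilde w-w_i$, $m_i=\tilde w^\top z_i$ and $u_i=w_i^\top z_i$.
Let $\lambda_n=\tr(H^{-1})/n$ on $\cE$ and $\lambda_n=0$ otherwise, so that
$\lambda_n\le d/(\gamma n)$.

\begin{lemma}\label{lem:loo}
We have $\E|\Delta_i|^4+\E|w_1-w_{12}|^4\le Cn^{-2}$. For every random vector
$a$ that is a function of the samples other than the $i$th,
\begin{equation}\label{eq:dir}
\E(a^\top\Delta_i)^2\le C\,(\E|a|^4)^{1/2}\,n^{-2}\log^4n .
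\end{equation}
Moreover, $m_i=u_i+\lambda_nh(m_i)+e_i$ with $\frac1n\sum_ie_i^2=o_P(1)$.
\end{lemma}

\begin{proof}
The event $\cE^c$ contributes negligibly to the expectations, by the
Cauchy--Schwarz inequality, so we work on $\cE$. Since
$\nabla\mathcal L_i(\tilde w)=h(m_i)z_i/n$, strong convexity gives
$|\Delta_i|\le Cn^{-1/2}$. The same argument applies to $w_1-w_{12}$.

Let $v_i=h(m_i)H_i^{-1}z_i/n$. Then $|v_i|\le Cn^{-1/2}$ and
$\max_{j\ne i}|z_j^\top v_i|\le Cn^{-1/2}\log^2n$. The derivative $\ell'''$ is
bounded, and $\nabla^2\Pi$ is Lipschitz in operator norm on bounded sets.
Taylor expansion at $w_i$ therefore gives
\[
\big|\nabla\mathcal L_i(w_i+v_i)-h(m_i)z_i/n\big|
\le C\,\frac{\|\Xm\|}{n}\Big(\sum_{j\ne i}(z_j^\top v_i)^4\Big)^{1/2}+C|v_i|^2
\le\frac{C\log^2n}{n}.
\]
By strong convexity,
\begin{equation}\label{eq:newton}
|\Delta_i-v_i|\le Cn^{-1}\log^2n .
\end{equation}
Given the other samples, $a^\top H_i^{-1}z_i$ has second moment
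$|H_i^{-1}a|^2$, which is at most $|a|^2/\gamma^2$ when $H_i\succeq\gamma I$.
This and~\eqref{eq:newton} prove~\eqref{eq:dir}.

Taking the inner product with $z_i$ in~\eqref{eq:newton} gives
\[
m_i=u_i+h(m_i)\,z_i^\top H_i^{-1}z_i/n+O(n^{-1/2}\log^2n).
\]
By (L3), when $H_i\succeq\gamma I$ the conditional mean square of
$(z_i^\top H_i^{-1}z_i-\tr H_i^{-1})/n$ is $O(n^{-1}\log n)$. The nuclear norm
of $H-H_i$ is at most
\[
\frac Cn\sum_j|z_j^\top\Delta_i|\,|z_j|^2+\frac Cn|z_i|^2+Cd\,|\Delta_i|
\le C\sqrt n .
\]
Hence $|\tr H^{-1}-\tr H_i^{-1}|\le C\gamma^{-2}\sqrt n$, and the last claim
follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\bar w=\E\tilde w$ and $\xi=\tilde w-\bar w$, and let $z$ be a fresh
sample. Pass to a subsequence along which $\E|\xi|^2\to s^2$ and
$\bar w^\top z\to V$ in law. By Lemma~\ref{lem:star}, $V$ is star-shaped. Also
$\E U^2\le\limsup\E|\tilde w|^2\le C$.

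\paragraph{Concentration}
Suppose that $|\nabla\Psi(w)|\le C(1+|w|)$ and $\|\nabla^2\Psi\|\le C$. Then
$\Psi(\tilde w)-\Psi(w_i)=\nabla\Psi(w_i)^\top\Delta_i+O(|\Delta_i|^2)$. The
Efron--Stein inequality and Lemma~\ref{lem:loo} give
\begin{equation}\label{eq:es}
\Var\Psi(\tilde w)\le Cn^{-1}\log^4n .
\end{equation}
In particular, $|\xi|^2\to s^2$ in probability.

\paragraph{The noise is Gaussian}
Let $\cF_i$ be generated by the first $i$ samples. Put $M_i=\E[\xi\mid\cF_i]$
and
\[
D_i=M_i-M_{i-1}=\E[\Delta_i\mid\cF_i]-\E[\Delta_i\mid\cF_{i-1}],\qquad
Q_i=\E[D_iD_i^\top\mid\cF_{i-1}],\qquad Q=\sum_iQ_i .
\]
Then $\E|D_i|^4\le Cn^{-2}$, and \eqref{eq:dir} holds with $D_i$ in place of
$\Delta_i$ when $a$ is $\cF_{i-1}$-measurable. Taking $a$ to be a top unit
eigenvector of $Q_i$ and summing over $i$ shows that $\E\|Q\|\to0$. Next,
\[
|\xi|^2-\tr Q=\sum_i\big(2M_{i-1}^\top D_i+|D_i|^2-\tr Q_i\big)
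\]
is a sum of martingale differences. Taking $a=M_{i-1}$ shows that its second
moment tends to zero. Thus $\tr Q\to s^2$ in probability. Since
$\|Q\|_F^2\le\|Q\|\tr Q$ and $\E\|Q\|\le Cn^{-1}\log^4n$, (L3) gives
$z^\top Qz\to s^2$ in probability.

The variables $z^\top D_i$ are martingale differences for the filtration
generated by $z$ and $\cF_i$. Their conditional variances sum to $z^\top Qz$,
and $\sum_i\E(z^\top D_i)^4\le C/n$ by (L1). The martingale central limit
theorem \citep[Corollary~3.1]{hall} gives $z^\top\xi\to N(0,s^2)$ in law. All
its hypotheses remain true if the probability measure is reweighted in
proportion to $\psi(\bar w^\top z)$, for any continuous $\psi:\R\to[1,2]$.
Therefore
\[
(\bar w^\top z,\ \xi^\top z)\to(V,sZ)\quad\text{in law, with $Z$ independent of $V$.}
\]

\paragraph{Test and leave-one-out margins}
Let $\chi:\R^2\to\R$ be bounded with bounded first and second derivatives, and
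put $\Psi(w)=\E_z\,\chi(\bar w^\top z,(w-\bar w)^\top z)$. Since
$\E zz^\top=I$, \eqref{eq:es} applies. Hence
$\Psi(\tilde w)\to\E\chi(V,sZ)$ in probability.

Now put $V_i=\bar w^\top z_i$ and $W_i=u_i-V_i$. The sample $z_1$ is independent
of $(w_1,w_{12})$, so
$\E(z_1^\top(w_1-w_{12}))^2=\E|w_1-w_{12}|^2\to0$, and likewise for $z_2$. Thus
\[
\E\chi(V_1,W_1)=\E\Psi(w_1),\qquad
\E[\chi(V_1,W_1)\chi(V_2,W_2)]=\E\Psi(w_{12})^2+o(1).
\]
Both $\Psi(w_1)$ and $\Psi(w_{12})$ have the same limit as $\Psi(\tilde w)$. By
exchangeability and Chebyshev's inequality,
$\frac1n\sum_i\chi(V_i,W_i)\to\E\chi(V,sZ)$ in probability.

So both the conditional law of $(\bar w^\top z,\xi^\top z)$ given the training
set and the empirical law of the $(V_i,W_i)$ converge weakly, in probability, to
the law of $(V,sZ)$. Their second moments are bounded in expectation, so the
convergence extends to continuous functions of linear growth. This proves the
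first part of (b).

\paragraph{The equations}
The function $g_\lambda(u)$ is bounded and Lipschitz in $(\lambda,u)$. So the
convergence of the empirical averages below is uniform over bounded $\lambda$.
By Lemma~\ref{lem:loo},
\[
h(m_i)=g_{\lambda_n}(u_i+e_i)=g_{\lambda_n}(u_i)+O(|e_i|),
\]
which gives the second part of (b). On $\mathcal A_n$ we have
$\sum_ih(m_i)z_i=0$. Inner products with $\bar w$ and with $\xi$ give
\[
\frac1n\sum_ih(m_i)V_i=0,\qquad
\frac1n\sum_ih(m_i)\big(W_i+\lambda_nh(m_i)+e_i\big)=0 .
\]
These are \eqref{eq:signal} and \eqref{eq:noise} up to $o_P(1)$. Finally, on
$\mathcal A_n\cap\cE$ the penalty has zero Hessian, so (L3) gives
$\tr H\le\|\ell''\|_\infty\,d\,(1+o_P(1))$. The bound
$\tr H^{-1}\ge d^2/\tr H$ completes the proof of (a). \qed

\section{Proofs of main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\E XX^\top=I_d$ and put $\beta_n=\min_{|w|=1}\E(w^\top z)_-$. The next
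lemma uses the decomposition into compressible and incompressible vectors of
\citet{rv}.

\begin{lemma}\label{lem:sep}
There is $\beta=\beta(\kappa)>0$ such that, along any subsequence on which
$\beta_n\le\beta$, problem~\eqref{eq:erm} has no solution with probability
tending to one.
\end{lemma}

\begin{proof}
For a fixed unit vector $q\in\R^n$, the vector $\Xm^\top q$ is symmetric and
log-concave with identity covariance. By (L4), there is an absolute $t>0$ with
$\P(|\Xm^\top q|\le t\sqrt d)\le e^{-d}$.

Call a unit vector \emph{compressible} if it lies within $\delta$ of a vector
with at most $\delta n$ nonzero entries. Every compressible vector lies within
$3\delta$ of a fixed set of at most $(3e/\delta^2)^{\delta n}$ unit vectors.
Choose $\delta=\delta(\kappa)$ so small that, for large $n$, this number is at
most $e^{d/2}$ and $3\delta C_0\sqrt n<t\sqrt d$. By a union bound and (L2),
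with probability tending to one the kernel of $\Xm^\top$ contains no
compressible vector.

If $\hat w$ exists, stationarity gives a unit vector $q$ with positive entries
and $\sum_iq_iz_i=0$. Changing signs does not affect compressibility, so on the
event above $q$ is not compressible. Hence more than $\delta n$ of its entries
are at least $\delta/\sqrt n$.

Let $w$ attain $\beta_n$ and put $a_i=w^\top z_i$. By (L1), with probability
tending to one at most $\delta n/2$ indices have $|a_i|\le\delta/8$. Then
$\sum_iq_i|a_i|\ge\delta^3\sqrt n/16$. On the other hand, $\sum_iq_ia_i=0$, and
\[
\E(a_1)_-^2\le(\beta_n\,\E|a_1|^3)^{1/2}\le C\beta^{1/2}.
\]
By Chebyshev's inequality, with probability tending to one,
\[
\sum_iq_i|a_i|=2\sum_iq_i(a_i)_-\le2\Big(\sum_i(a_i)_-^2\Big)^{1/2}
\le C\beta^{1/4}\sqrt n .
\]
For small $\beta$ the two bounds are incompatible.
\end{proof}

It suffices to prove the theorem along a further subsequence of any subsequence.
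By Lemma~\ref{lem:sep} we may assume $\beta_n>\beta$ for all $n$.

\paragraph{Large solutions}
Choose $M>0$ with $h(M)\le h(0)\beta/2$. Both $-uh(u)$ and $\ell(u)-\ell(0)$ are
at least $h(0)u_--h(0)M-h(M)u_+$. Hence, for all $w$,
\begin{equation}\label{eq:large}
\min\{\OC(w),\ R(w)-R(0)\}\ge h(0)\,(\beta|w|/2-M).
\end{equation}
Choose $B=B(\ell,\kappa)\ge1$ so that the right side exceeds
$1+\|h\|_\infty^2/\|\ell''\|_\infty$ when $|w|>B$. If $|\hat w|>B$, both
conclusions of the theorem hold, for any $c\le1$.

\paragraph{Bounded solutions}
Apply Proposition~\ref{prop:limit} with this $B$. Let $\mathcal S$ be the set of
$\lambda\in[\kappa/\|\ell''\|_\infty,\,C\kappa]$ that solve \eqref{eq:signal}
and \eqref{eq:noise} exactly. The left sides of these equations are continuous
in $\lambda$. By compactness, $\lambda_n$ is within $o_P(1)$ of $\mathcal S$ on
$\mathcal A_n$; if $\mathcal S$ is empty, then $\P(\mathcal A_n)\to0$. For every
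$\lambda\in\mathcal S$, identity~\eqref{eq:split} and Theorem~\ref{thm:scalar}
give
\[
-\E[Uh(U)]\ge\frac\lambda{25}\,\E g_\lambda(U)^2
\ge\frac{\kappa}{25\,\|\ell''\|_\infty}\,\E g_\lambda(U)^2 .
\]
By Proposition~\ref{prop:limit}(b), this is~\eqref{eq:main}.

If $\|\Xm\|\le C_0\sqrt n$ and $|\hat w|\le B$, at least half of the training
margins are at most $2C_0B$. So \eqref{eq:main} implies that, on $\mathcal A_n$
and outside an event of vanishing probability,
\begin{equation}\label{eq:const}
\OC(\hat w)\ge\frac{\kappa\,h(2C_0B)^2}{100\,\|\ell''\|_\infty}.
\end{equation}
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

By (L1), $\P(w^\top z<-\nu/4)\ge\nu/2$ for every unit $w$. So \eqref{eq:large}
holds with $\beta=\nu^2/8$. Choose $B=B(\ell,\nu)\ge1$ such that
$R(w)-R(0)\ge3$ on the sphere $|w|=B$.

When $\|\Xm\|\le C_0\sqrt n$, the function $\hat R_n$ is
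$C_0\|h\|_\infty$-Lipschitz. Take a net of the sphere with mesh
$1/(C_0\|h\|_\infty)$ and at most $C^d$ points. At each point, (L1) and
Bernstein's inequality give $\P(\hat R_n(w)<R(w)-1)\le e^{-cn}$. For
$\kappa\le\kappa_0(\ell,\nu)\le1/2$, a union bound shows that
$\hat R_n>\hat R_n(0)$ on the sphere with probability tending to one. By
convexity, $\P(\mathcal A_n)\to1$.

The lower bound is now~\eqref{eq:const}. For the upper bound, note that
$0\le h-g_\lambda\le\lambda\|h\|_\infty\|\ell''\|_\infty$. Since
$\E U^2\le C$, identity~\eqref{eq:split} gives
$-\E[Uh(U)]\le C\lambda\le C'\kappa$ for $\lambda\in\mathcal S$. \qed

\subsection{Proof of Theorem~\ref{thm:under}}\label{app:under}

Here $\sigma$ is the logistic function and $h(u)=\sigma(-u)$. Put $\tau=YT$.
Given $|T|=t$, we have $\tau=\pm t$ with probabilities $\sigma(\pm t)$. The
margin of $w=(\alpha,v)$ has the law of $\alpha\tau+|v|Z$. We first construct an
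under-confident solution of \eqref{eq:signal}--\eqref{eq:noise} with $s=2$, and
then show that the estimator converges to it.

Let $U=\alpha\tau+2Z$, write $\E_t$ for expectation given $|T|=t$, and define
\[
A_t=\E_t[\tau g_\lambda(U)],\qquad
N_t=\E_t[g_\lambda(U)(\lambda g_\lambda(U)+2Z)],\qquad
O_t=-\E_t[Uh(U)].
\]

\paragraph{The near clusters}
Take $t=a$, $\alpha=1$ and $\lambda=\mu e^a$. Let $a\to\infty$, with $\mu$ in a
compact subset of $(0,\infty)$. Put $D=\lambda g_\lambda(U)$.

If $\tau=a$, then $D=\mu/(e^{-a}+e^{2Z+D})$. Thus $D\le\mu e^{-2Z}$, and $D$
increases to the solution $\delta$ of
\[
\delta=\mu e^{-2Z-\delta}.
\]
The case $\tau=-a$ has probability at most $e^{-a}$. There
$De^D\le\lambda e^{-U}$, so $D=O(a+|Z|)$, and this case is negligible in
$\lambda A_a/a$ and $\lambda N_a$. Also
\[
O_a=\sigma(-a)\,\E[(a-2Z)\sigma(a-2Z)]-\sigma(a)\,\E[(a+2Z)\sigma(-a-2Z)],
\]
and $\E e^{-2Z}=e^2$. By dominated convergence and Dini's theorem, uniformly in
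$\mu$,
\[
\frac{\lambda A_a}{a}\to\E\delta,\qquad
\lambda N_a\to\E[\delta(\delta+2Z)],\qquad
\frac{\lambda O_a}{a}\to-\mu(e^2-1).
\]

The ratio $\E\delta/\mu=\E e^{-2Z-\delta}$ decreases continuously from $e^2$ to
$0$ as $\mu$ increases. Choose $\mu_0$ at which it equals $2$. At $\mu_0$,
Jensen's inequality gives
\[
\E[\delta(\delta+2Z)]=\E[\delta\log(\mu_0/\delta)]\le2\mu_0\log(1/2)<0 .
\]
At a large $\mu_1>\mu_0$ we have $\E\delta^2>4$, so the same expectation is
positive by the Cauchy--Schwarz inequality. On $[\mu_0,\mu_1]$ we have
$\E\delta\le2\mu<\mu(e^2-1)$.

We can therefore fix $a$ and an interval $\mathcal I=[\mu_0e^a,\mu_1e^a]$ with
the following properties at $\alpha=1$: for all $\lambda\in\mathcal I$, $A_a>0$
and $O_a+A_a<0$; and $N_a$ has opposite strict signs at the endpoints of
$\mathcal I$.

\paragraph{The far clusters}
Now take $\alpha=1+L^{-1/2}$ and let $L\to\infty$. The quantities $A_a,N_a,O_a$
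change by $o(1)$, uniformly on $\mathcal I$. Consider $t=L$. Since
$g_\lambda(u)\le h(u)\le e^{-u}$, the case $\tau=L$ contributes
$O(Le^{-\alpha L})=o(e^{-L})$ to each quantity. The case $\tau=-L$ has
probability $(1+o(1))e^{-L}$, and there $g_\lambda(U)$ and $h(U)$ tend to $1$.
So, uniformly on $\mathcal I$,
\[
A_L=-(1+o(1))Le^{-L},\qquad O_L=(1+o(1))Le^{-L},\qquad |N_L|\le Ce^{-L}.
\]

Let $T$ be symmetric, with $|T|=a$ with probability $p=|A_L|/(|A_L|+A_a)$ and
$|T|=L$ otherwise. Then $\E[\tau g_\lambda(U)]=0$, and
\[
pN_a+(1-p)N_L=p\,(N_a+o(1)),\qquad pO_a+(1-p)O_L=p\,(O_a+A_a+o(1)).
\]
For large $L$, the intermediate value theorem gives $\lambda\in\mathcal I$ at
which the first expression vanishes, and the second is negative there. Fix this
$\lambda$ and the corresponding $p$. Write
\[
\alpha_*=1+L^{-1/2},\qquad q_*=g_\lambda(U),\qquad
\kappa=\lambda^2\|q_*\|_2^2/4,
\]
where $\|q\|_2^2=\E q^2$. We have shown that
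\begin{equation}\label{eq:cert}
\E[\tau q_*]=0,\qquad \E[Zq_*]+\sqrt\kappa\,\|q_*\|_2=0,\qquad -\E[Uh(U)]<0 .
\end{equation}
As $L\to\infty$, both $p$ and $\E_Lq_*^2$ tend to zero, so $\kappa$ can be made
arbitrarily small.

\paragraph{Convergence of the estimator}
We have $z_i=(\tau_i,G_i')$, where the $G_i'$ are standard Gaussian and
independent of the $\tau_i$. With
$\mathrm{Ent}(q)=-q\log q-(1-q)\log(1-q)$, the logistic loss is
$\ell(u)=\max_{q\in[0,1]}\{\mathrm{Ent}(q)-qu\}$. So for fixed $\alpha$ and
$(\tau_i)$, minimizing $\hat R_n(\alpha,v)$ over a compact set of $v$ is a
problem of the form in Lemma~\ref{lem:cgmt}. In the auxiliary problem, the best
$v$ of norm $s$ is parallel to $\zeta$, and its value is
\[
\mathcal D_n(\alpha,s)=\max_{q\in[0,1]^n}\frac1n\Big\{\sum_i
\big[\mathrm{Ent}(q_i)-q_i(\alpha\tau_i+sZ_i)\big]-s|q||\zeta|\Big\}.
\]
Write $s|q||\zeta|=\inf_{t>0}\{t|q|^2/2+s^2|\zeta|^2/(2t)\}$. For each $t$ the
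maximum over $q$ separates into an average of i.i.d.\ terms. These are monotone
and continuous in $t\in[0,\infty]$, so the law of large numbers holds uniformly
in $t$. Since $|\zeta|^2/n\to\kappa$, it follows that $\mathcal D_n$ converges
in probability to
\[
\mathcal D(\alpha,s)=\sup_q\Big\{\E\big[\mathrm{Ent}(q)-q(\alpha\tau+sZ)\big]
-s\sqrt\kappa\,\|q\|_2\Big\},
\]
where $q$ ranges over $[0,1]$-valued functions of $(\tau,Z)$. The convergence is
uniform on compact sets, because the Lipschitz constants of $\mathcal D_n$ are
bounded in probability.

We claim that $(\alpha_*,2)$ is the unique minimizer of $\mathcal D$ on
$\R\times[0,\infty)$. The objective is concave in $q$, and $0<q_*<1$. Hence
$q_*$ attains the supremum at $(\alpha,s)$ if and only if
\begin{equation}\label{eq:foc}
\mathrm{Ent}'(q_*)=\alpha\tau+s\big(Z+\sqrt\kappa\,q_*/\|q_*\|_2\big)
\quad\text{almost surely.}
\end{equation}
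This holds at $(\alpha_*,2)$, because $q_*=h(U+\lambda q_*)$.
By~\eqref{eq:cert}, the value of the objective at $q_*$ does not depend on
$(\alpha,s)$. Thus $\mathcal D(\alpha,s)\ge\mathcal D(\alpha_*,2)$, with
equality only if \eqref{eq:foc} holds. Subtracting two instances
of~\eqref{eq:foc} forces $s=2$, since $\tau$ and $q_*$ are bounded and $Z$ is
not. It then forces $\alpha=\alpha_*$. This proves the claim.

Let $\mathcal C=\{(\alpha,v):|\alpha-\alpha_*|\le1,\ |v|\le3\}$ and fix
$\eps\in(0,1)$. The second part of Lemma~\ref{lem:cgmt}, at $\alpha=\alpha_*$,
gives $\min_{\mathcal C}\hat R_n\le\mathcal D(\alpha_*,2)+o_P(1)$. Now consider
the subsets of $\mathcal C$ on which $|\alpha-\alpha_*|\ge\eps$ or
$\big||v|-2\big|\ge\eps$. Apply the first part of the lemma on a finite grid of
values of $\alpha$, and use that $\hat R_n$ is $L$-Lipschitz in $\alpha$. With
probability tending to one, $\hat R_n$ exceeds $\mathcal D(\alpha_*,2)$ by a
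positive constant on both subsets.

So the minimizer over $\mathcal C$ lies in the interior, and by convexity it is
$\hat w$. Its parameters $(\alpha,|v|)$ converge to $(\alpha_*,2)$ in
probability. By~\eqref{eq:oc2} and~\eqref{eq:cert},
$\OC(\hat w)\to-\E[Uh(U)]<0$. \qed

\end{document}
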